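# A Black Box Reduction of Censored Data Regression to Estimation of the Mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rubin and van der Laan (2005) showed that an efficient estimator of the mean of a censored response can be converted into a consistent estimator of their doubly robust imputation mapping. We ask whether a reduction of this kind can preserve rates of convergence. It can, and efficiency is not needed. Suppose only that some estimator of the mean is root-$n$ consistent under each reweighting of the covariate distribution, with no uniformity, moment or differentiability conditions. Using this estimator as a black box, we construct imputed responses that are compatible with the observed data and give full data rates of convergence in nonparametric regression. A Baire category argument shows that the black box becomes uniformly accurate when its input is diluted with a suitable background sample, and we show how to find that background from the data. More generally, the rate $n^{-a}$ for the mean yields the rate $n^{-a\beta/(\beta+ad)}$ for a $\beta$-smooth regression function of $d$ covariates, and this exponent cannot be improved. The reduction has to bypass the doubly robust mapping: under the hypotheses of the earlier result, that mapping need not be estimable at any prescribed rate.

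## 1 Introduction

When a response is missing or censored, its mean can often still be estimated at the parametric rate, and a large literature shows how to do so for particular data structures. Its conditional mean given covariates is an irregular parameter. Several methods carry knowledge about the first problem over to the second.

- *Pseudo-outcomes.* One derives the influence curve of the mean, estimates the nuisance functions in it, and regresses the result on the covariates. This is the doubly robust imputation of Rubin and van der Laan (2005), developed further by Curth et al. (2020), Foster and Syrgkanis (2023), Kennedy (2023) and Yang et al. (2023). Full data rates follow when the nuisance functions are estimated quickly enough.
- *Pseudo-observations.* One applies the jackknife to an estimator of the mean (Andersen et al., 2003). The general theory, due to Overgaard et al. (2017), concerns parametric regression and requires the estimator to be a twice differentiable functional of the empirical distribution.
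- *Localized higher order estimators.* One rebuilds a particular estimator inside a shrinking window. Kennedy et al. (2024) and Liu and Neykov (2026) obtain sharp rates for treatment effects in Hölder models in this way.

All three rely on the internal structure of the estimator. Lemma 4.1 of Rubin and van der Laan (2005) does not. It takes any regular estimator that is asymptotically linear with the doubly robust influence curve and has mean squared error $o(n^{-7/10})$. By a construction of Klaassen (1987), it then produces a consistent estimate of the imputation mapping. Its authors read this as evidence that the irregular problem can be solved by solving a regular one. But the lemma gives no rate, which raises a question that we have not seen posed:

*Does the mere existence of a root-$n$ consistent estimator of the mean imply that regression can be performed at the full data rate?*

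We show that it does, in every model with a bounded response that is closed under reweighting of the covariates. Our procedure has the following properties.

- It needs only a pointwise statement $T_n-E[Y]=O_P(n^{-a})$, where $0<a\le 1/2$. There need be no influence curve, and no nuisance function need be estimable.
- It leaves uncensored responses unchanged and replaces censored ones by values they could have taken. Binary responses remain binary.
- For $a=1/2$, weighted sums of the imputed responses obey essentially the same bounds as those of the true responses, simultaneously over any countable list of weight functions declared in advance. For $a<1/2$, the resulting regression exponent is the best possible.

We also show that the list of weight functions cannot be dispensed with, and that no rate can be added to the lemma of Rubin and van der Laan.

The main obstacle is that regression involves a different covariate distribution at each sample size, and a pointwise guarantee says nothing about such sequences. Our way around it borrows several ideas. The category argument follows the proof of the Banach–Steinhaus theorem; see Putter and van Zwet (1996) for an earlier statistical use of category. Evaluating an unreliable linear map at a shifted argument is the self-correction of Blum et al. (1993). Selecting the first unrefuted hypothesis is the enumeration method of Gold (1967).

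Section 2 gives the procedure and the main theorem, and section 3 gives examples. Section 4 contains the impossibility result, and section 5 the regression bounds and their sharpness. Proofs are collected in the appendix.

## 2 Formal Setup, Problem, and Procedure

Let $P$ be the joint law of the full data $X$ and the observed data $O$. The response $Y\in[0,1]$ is a function of $X$. The covariate $Z\in\mathbb R^d$ is a function of $X$ and also of $O$, and has law $\mu$. We observe i.i.d. copies $O_1,\dots,O_n$ and wish to estimate $m(z)=E[Y|Z=z]$.

Let $\mathcal Y(O)\subset[0,1]$ be a known compact set containing $Y$, such as $\{Y\}$ for an uncensored observation or a closed censoring interval. Coarsening at random is not assumed. Minimizers are taken to be measurable. Throughout, $C$ denotes a constant depending at most on $a$, and $C_P$ a constant that may also depend on $P$ and the black box.

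A *design* is a probability measure $\nu\ll\mu$. Let $P_\nu$ have density $(d\nu/d\mu)(Z)$ with respect to $P$. This changes the covariate distribution but preserves the censoring mechanism and $m$, so the mean response becomes
$$\theta(\nu)=\int m\,d\nu .$$
For a function $v\ge0$, write $\mu_v$ for the design with density proportional to $v$. If $v\le1$, accepting each observation with probability $v(Z)$ gives a sample from $P_{\mu_v}$.

The black box is a sequence of estimators $T_k=T_k(O_1,\dots,O_k)$, which we truncate to $[0,1]$. Fix $a\in(0,1/2]$. Our hypothesis is one of the following.

**(R)** For each design $\nu$, the sequence $k^a(T_k-\theta(\nu))$ is bounded in $P_\nu$-probability.

**(R′)** The same holds for each design $\mu_v$ with $1/2\le v\le1$.

No uniformity in $\nu$ is assumed. The weaker condition (R′) is meant for estimators that need a covariate density bounded above and below.

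A *dictionary* is a countable set $\mathcal W$ of measurable functions $w:\mathbb R^d\to\mathbb R$, with lengths $\ell(w)\ge1$ such that $\sum_w e^{-\ell(w)}\le1$. It may depend on $n$. We aim to reproduce the full data sums $\Sigma(w)=\sum_{i=1}^n w(Z_i)Y_i$ for $w\in\mathcal W$.

Divide the sample into three folds of size $n'=\lfloor n/3\rfloor$, called the target, background and audit folds. All randomization below is independent.

**Step 1: dilution.** Consider the functions with rational values in $(0,1]$ that are constant on each of finitely many disjoint dyadic cubes and on the complement of their union. Under (R′), keep only those with values in $[1/2,1]$. List them as $v_1,v_2,\dots$, repeating the constant $1$ as needed so that $v_l\ge1/l$.

A *candidate* is a triple $c=(l,h,M)$ of positive integers, and we put $B=64l$. Enumerate the candidates as $c_1,c_2,\dots$ so that the first entry of $c_j$ is at most $j$.

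The statistic $S_k^c$ takes $k$ target observations and $Bk$ independent observations from $P$. Accept each of the latter with probability $v_l(Z)$, and set $S_k^c=0$ if fewer than $k$ are accepted. Otherwise call the first $k$ accepted observations the background sample. Form a mixed sample whose $i$th member is the $i$th target observation with probability $1/h$, and the $i$th background observation otherwise. Put
$$S_k^c=h\,T_k(\text{mixed sample})-(h-1)\,T_k(\text{background sample}).$$

**Step 2: audit.** Let $t=\lfloor (n')^{1/8}\rfloor$. For all $j,r,k\le t$, use disjoint parts of the audit fold to compute $t$ copies of $S_k^{c_j}$ with targets from $P_{\mu_{v_r}}$. Each target is the first accepted observation in a batch of $t^2$. This uses at most $t^4(t^3+64t^2)\le n'$ observations when $t\ge9$.

Let $\bar\theta_{jr}$ be the median of the copies with $k=t$. The candidate $c_j=(l,h,M)$ *passes* if, for all $r,k\le t$, at most $t/8$ of the copies lie farther than $2Mk^{-a}$ from $\bar\theta_{jr}$. Let $\hat c$ be the first candidate that passes. Set $\hat c=c_1$ if none passes, if $t<9$, or if some batch yields no target.

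Call $c$ *adequate* if, for every $k$ and every design $\nu$ covered by the hypothesis,
$$\Pr\big(|S_k^c-\theta(\nu)|>3Mk^{-a}\big)\le 1/4\quad\text{when the targets are drawn from }P_\nu. \tag{1}$$
The next lemma turns the pointwise hypothesis into this uniform statement.

**Lemma 2.1.** *Under (R) or (R′), there is an integer $j^*$, not depending on $n$, such that with probability at least $1-C_P\exp(-n^{1/9})$ the candidate $\hat c$ is adequate and belongs to $\{c_1,\dots,c_{j^*}\}$.* □

**Step 3: means.** Suppose we are given $N\ge1$ target observations and $N$ observations from the background fold. For each integer $1\le b\le N/B$, compute $S^{\hat c}_{k_b}$ on $b$ disjoint blocks, where $k_b=\lfloor N/(bB)\rfloor$. Let $I_b$ be the closed interval of radius $3Mk_b^{-a}$ around the median of these values. For $b>N/B$, let $I_b=[0,1]$.

Take the least $b$ for which $\bigcap_{b'\ge b}I_{b'}$ is nonempty, and return the left endpoint of that intersection. This Lepski-type combination of medians is taken from Devroye et al. (2016).

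**Step 4: weighted sums.** For $w\in\mathcal W$ and $s\in\{\pm2^j:j\in\mathbb Z\}$, define the layer
$$\Lambda_s=\{z:1/2<w(z)/s\le1\}.$$
Retain an observation of the target fold with $Z_i\in\Lambda_s$ with probability $w(Z_i)/s$. If $N_s\ge1$ are retained in that layer, apply Step 3 to them and call the result $\hat\theta_s$. Different layers use disjoint parts of the background fold.

Compute $\sum_s sN_s\hat\theta_s$. Rotate the roles of the three folds, and let $\hat\Sigma(w)$ be the total of the three results.

**Step 5: imputation.** With $q=1/(1-a)$, define
$$|w|_q=\Big(\sum_{i=1}^n|w(Z_i)|^q\Big)^{1/q},\qquad |w|_*=\int_0^\infty\#\{i:|w(Z_i)|>u\}^{1-a}\,du,$$
$$\rho(w)=|w|_*+\ell(w)^a|w|_q .$$
The imputed responses $(\hat Y_1,\dots,\hat Y_n)$ minimize
$$\Gamma(y)=\sup_{w\in\mathcal W}\frac{|\sum_i w(Z_i)y_i-\hat\Sigma(w)|}{\rho(w)}\quad\text{over }y\in\prod_{i=1}^n\mathcal Y(O_i),$$
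where $0/0=0$. The minimum exists by lower semicontinuity. This last step resembles calibrated imputation (Beaumont, 2005) and multiaccurate prediction (Hébert-Johnson et al., 2018).

Let $\Xi_n$ be the smallest number such that, for every $w\in\mathcal W$,
$$\max\Big\{\Big|\sum_{i=1}^n w(Z_i)(\hat Y_i-Y_i)\Big|,\ \Big|\sum_{i=1}^n w(Z_i)(\hat Y_i-m(Z_i))\Big|\Big\}\le\Xi_n\,\rho(w). \tag{2}$$

**Theorem 2.2.** *Assume (R). There is a constant $C_P$ such that, for every $n$, every dictionary and every $x\ge1$,*
$$\Pr(\Xi_n>C_Px^a)\le 11e^{-x}+C_P\exp(-n^{1/9}),\qquad E\,\Xi_n^2\le C_P .$$
*Under (R′), the same holds for every dictionary of functions with values in $(1/2,1]$.* □

To interpret (2), let $\|\cdot\|_n$ be the empirical $L^2$ norm. We show in the appendix that
$$\frac{\rho(w)}n\le3\Big(\frac{\ell(w)+\log n}{n}\Big)^a\|w\|_n . \tag{3}$$
If $|w|\le1$ and $w$ is nonzero at $N$ sample points, the definitions give $\rho(w)\le2\ell(w)^aN^{1-a}$, with no logarithm. For comparison, Hoeffding's inequality and a union bound control $n^{-1}\sum w(Z_i)(Y_i-m(Z_i))$, with the uncensored responses, by a multiple of $(\ell(w)/n)^{1/2}\|w\|_n$.

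The theorem has a converse.

**Corollary 2.3.** *Let $\mathcal M$ be a model that contains every $P_\nu$ whenever it contains $P$. The following are equivalent.*

*(i) Some estimator satisfies $T_n-E_P[Y]=O_P(n^{-a})$ at every $P\in\mathcal M$.*

*(ii) Some imputation procedure, given a dictionary as input, has $E_P\,\Xi_n^2$ bounded over all $n$ and all dictionaries at every $P\in\mathcal M$.* □

Sometimes an integer $M$ is known such that $P_\nu(|T_k-\theta(\nu)|>Mk^{-a})\le1/4$ for all $k$, $\nu$ and $P$. Then $(1,1,M)$ is adequate and the audit can be skipped. In that case the proof gives constants depending only on $M$ and $a$.

## 3 Examples

### 3.1 A Missing Response with Rough Nuisance Functions

Let $O=(W,\Delta,\Delta Y)$, where $\Delta\perp Y\mid W$ and $W\in[0,1]^p$. Let $Z$ be any function of $W$. Write $Q(W)=E[Y|W]$ and $\pi(W)=P(\Delta=1|W)$. The double robust mapping is
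$$A_{\rm DR}(O)=Q(W)+\Delta\,\frac{Y-Q(W)}{\pi(W)}. \tag{4}$$

Suppose that $\pi$ is bounded away from zero and that the density of $W$ is bounded above and away from zero. Suppose also that $Q$ and $1/\pi$ are Hölder smooth with exponents satisfying $\beta_Q+\beta_\pi>p/2$. Liu et al. (2017) construct a root-$n$ consistent estimator of $E[Y]$ under these conditions, with no smoothness of the density.

Reweighting by $1/2\le v(Z)\le1$ preserves the conditions, so (R′) holds with $a=1/2$. Lemma 5.2 below then gives $L^1$ error of order $\delta+(H/n)^{1/2}$ whenever $m$ lies in a class with a $\delta$-net of size $e^H$, $H\ge1$. The class may be additive, compositional, parametric or of any other form.

The usual bound for a plug-in version of (4) contains the product of the two nuisance errors, which is about $n^{-1/3}$ when both exponents are near $p/4$. No such term appears here. For a single Hölder class the condition $\beta_Q+\beta_\pi>p/2$ need not be necessary; see Kennedy et al. (2024) for treatment effects.

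### 3.2 Current Status Data

Let $O=(Z,U,I(Y>U))$, where the monitoring time $U\in[0,1]$ is independent of $(Z,Y)$ and has an unknown density $g\ge\epsilon$. Order the observations by $U$, put $U_{(k+1)}=1$, and use the spacings estimator
$$T_k=\sum_{i=1}^k(U_{(i+1)}-U_{(i)})\,I(Y_{(i)}>U_{(i)}),$$
as in Lewbel and Schennach (2007).

Given the monitoring times, the variance is at most the sum of the squared spacings. So is the squared bias, because the survival function is monotone. This sum has expectation at most $2/(\epsilon^2k)$, so (R) holds with $a=1/2$. The double robust mapping involves $1/g$, but no smoothness of $g$ is needed here.

### 3.3 Weak Positivity

Fix $a<1/2$. In the missing response problem, let $W=(Z,J)$ with $J$ independent of $Z$, and let
$$P(J=j)=p_j=(2^a-1)2^{-aj},\qquad \pi(z,j)=\pi_j=2^{-(1-a)j},\qquad j\ge1. \tag{5}$$
Consider the estimator $k^{-1}\sum_i\Delta_iY_iI(2^{J_i}\le k)/\pi_{J_i}$. Its bias is at most $(2/k)^a$. Its variance is at most $k^{-1}\sum_{2^j\le k}p_j/\pi_j\le Ck^{-2a}$. Thus (R) holds with exponent $a$.

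### 3.4 An Estimator That Cannot Be Localized

Suppose $\mu$ has no atoms and $T_k$ satisfies (R). Alter $T_k$ to return zero whenever one percent of its covariates lie in some ball of radius $1/\log k$. Under each fixed design this event has probability tending to zero, by the Glivenko–Cantelli theorem for balls. Hence (R) is preserved, and so is efficiency if it held before.

Yet the altered estimator eventually returns zero when applied to the data in a window of radius $n^{-\gamma}$, for any $\gamma>0$. One therefore cannot prove Theorem 2.2 by running the black box locally.

## 4 Efficiency Theory and the Limits of Estimating the Double Robust Mapping

Let $\mathcal A_P$ be the set of oracle imputation mappings, meaning the square integrable $A(O)$ with $E[A(O)|Z]=m(Z)$. The regression bounds of Rubin and van der Laan (2005) contain a remainder measuring the distance from an estimated mapping $A_n$ to a member of $\mathcal A_P$.

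One might hope to obtain our conclusions by bounding this distance, which would also remove the need for a dictionary. The next result shows that no such bound is available, even when the hypotheses of their Lemma 4.1 hold uniformly.

**Theorem 4.1.** *Let $r_n$ be any positive sequence tending to zero. There is a missing at random model $\mathcal M$ with a binary response, $1/4\le\pi\le3/4$, and an unrestricted law of $Z\in[0,1]$, which has the following properties.*

*(i) Some estimator satisfies*
$$\sup_{P\in\mathcal M}\,n\,E_P\Big|T_n-\frac1n\sum_{i=1}^nA_{\rm DR}(O_i)\Big|^2\to0 .$$

*(ii) For every rule producing real-valued imputations from the data, possibly with randomization, there are a fixed $P\in\mathcal M$ and a fixed $w$ with $|w|\le1$ such that*
$$\frac1n\sum_{i=1}^nw(Z_i)(\hat Y_i-m(Z_i))\quad\text{is not }O_P(r_n).$$

*(iii) No estimated mapping $A_n$ satisfies both $\|A_n\|_{L^2(P)}=O_P(1)$ and $\inf_{A\in\mathcal A_P}\|A_n-A\|_{L^2(P)}=O_P(r_n)$ at every $P\in\mathcal M$.* □

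In this model, Theorem 2.2 gives the root-$n$ rate for every bounded weight function that is declared before imputing. No imputation achieves even the rate $r_n$ for all undeclared ones. This is a failure of the plug-in property studied by Bickel and Ritov (2003). The construction hides confounding in random signs, as in Robins and Ritov (1997).

## 5 Bounds for Nonparametric Regression with the Imputed Responses

Write $\|\cdot\|$ for the $L^2(\mu)$ norm.

### 5.1 Least Squares Estimators

Let $\mathcal F_n$ be a class of $[0,1]$-valued functions, and let $m_n$ minimize $\sum_i|f(Z_i)-\hat Y_i|^2$ over $\mathcal F_n$.

**Lemma 5.1.** *Assume (R). Let $\mathcal G\subset\mathcal F_n$ be a finite $\delta$-net in the supremum norm, where $\delta\ge0$. Suppose that the dictionary contains all differences of members of $\mathcal G$, with lengths at most $H$. Then*
$$E\|m_n-m\|^2\le6\inf_{f\in\mathcal F_n}\|f-m\|^2+22\delta+C_P\Big(\frac{H+\log n}{n}\Big)^{2a}.\qquad\square$$

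For one class we can take $H=1+2\log|\mathcal G|$. A single imputed data set serves a whole sequence of classes if we add $2\log(j+1)$ to the lengths for the $j$th class. For $a=1/2$ the bound has the usual full data form, with no imputation remainder.

Suppose $m$ lies in a Hölder ball of smoothness $\beta$ on $[0,1]^d$. Take $\mathcal F_n=\mathcal G$ to be an $\varepsilon$-net of the ball, so that $\delta=0$ and $H=O(\varepsilon^{-d/\beta})$. The choice $\varepsilon=n^{-a\beta/(\beta+ad)}$ gives
$$E\|m_n-m\|^2=O\big(n^{-2a\beta/(\beta+ad)}\big). \tag{6}$$
For $a=1/2$ this is the optimal full data rate $n^{-2\beta/(2\beta+d)}$ of Stone (1982), with no logarithmic loss.

### 5.2 Cross-validation and Local Averaging

Suppose $K$ estimators $m^{(1)},\dots,m^{(K)}$ with values in $[0,1]$ are built from one half of the data. Impute the other half separately, using their differences as the dictionary, and select among them by least squares. Since $C_P$ does not depend on the dictionary, Lemma 5.1 applies conditionally and gives
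$$E\|m_n-m\|^2\le6E\min_j\|m^{(j)}-m\|^2+C_P\big(\log(Kn)/n\big)^{2a}.$$

For local averaging, let the dictionary contain the indicator of a neighborhood $U$ of $z$, with length $\ell$. Suppose $U$ contains $N\ge1$ covariates. By (2), the average of their imputed responses differs from $m(z)$ by at most
$$\sup_{z'\in U}|m(z')-m(z)|+2\,\Xi_n(\ell/N)^a .$$
For $a=1/2$ and bounded $\ell$, the stochastic term has the full data order $N^{-1/2}$.

### 5.3 Minimum Distance Estimators

Under (R′) we use the method of Yatracos (1985). Let $\mathcal G$ be a finite class of $[0,1]$-valued functions, and put $\mathcal S=\{\operatorname{sgn}(g-g'):g,g'\in\mathcal G\}$. Take as dictionary the constant $1$ and the functions $(4+w)/5$ for $w\in\mathcal S$, all with length $H=1+\log(1+|\mathcal G|^2)$. Let $m_n$ minimize $\max_{w\in\mathcal S}|\sum_iw(Z_i)(g(Z_i)-\hat Y_i)|$ over $g\in\mathcal G$.

**Lemma 5.2.** *Under (R′),*
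$$E\int|m_n-m|\,d\mu\le6\min_{g\in\mathcal G}\int|g-m|\,d\mu+C_P(H/n)^a.\qquad\square$$

### 5.4 Sharpness of the Exponent

Because our constants depend on $P$, the appropriate comparison is a lower bound at a fixed distribution. For $a=1/2$, the exponent in (6) cannot be improved in this sense even without censoring (Györfi et al., 2002, chapter 3). The same method covers the remaining cases.

**Lemma 5.3.** *Let $0<a<1/2$ and $\beta>0$. Consider the model (5), in which (R) holds, with $Z$ uniform on $[0,1]^d$. For every estimator sequence $m_n$, there is a distribution in this model such that $m$ is $\beta$-smooth with Hölder constant at most one and*
$$\limsup_{n\to\infty}\ (\log n)^2\,n^{2a\beta/(\beta+ad)}\,E\|m_n-m\|^2>0.\qquad\square$$

## 6 Discussion

In a model closed under reweighting of the covariates, a rate theorem for the mean is also a rate theorem for regression. Read in the other direction, a regression lower bound at fixed distributions that is slower than (6) rules out every estimator of the mean with pointwise rate $n^{-a}$, however irregular.

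We do not propose the procedure for routine use. For a finite dictionary it makes $O(n^2|\mathcal W|)$ calls to the black box, and Step 5 is a linear program when the sets $\mathcal Y(O_i)$ are intervals. But dictionaries built from nets can be very large, and a pointwise hypothesis gives no control over how soon the audit succeeds.

Our bounds concern rates, and we do not claim that an efficient black box yields efficient constants for regression. Under (R′) we have obtained full data entropy rates only for $L^1$ loss. Finally, the model in Theorem 4.1 links the full data distribution to the censoring mechanism. We do not know whether so complete a failure can occur when the two vary independently.

## Appendix

**proof of Lemma 2.1:** Let $\mathcal N$ be the set of designs covered by the hypothesis, with the total variation metric. It is convex and complete. Under (R′) this holds because $\mathcal N$ consists of the densities $f$ with $\operatorname{ess\,sup}f\le2\operatorname{ess\,inf}f$. The designs $\mu_{v_l}$ are dense in $\mathcal N$, since dyadic step functions are dense in $L^1(\mu)$.

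Let $S$ be a statistic of $k$ observations from $P_\nu$ and of independent inputs whose law does not depend on $\nu$. If $\nu$ and $\nu'$ are at distance $\delta$, then $|\theta(\nu)-\theta(\nu')|\le\delta$, and so
$$P_{\nu'}(|S-\theta(\nu')|>u)\ge P_\nu(|S-\theta(\nu)|>u+\delta)-k\delta .$$
It follows that
$$\nu\mapsto P_\nu(|S-\theta(\nu)|>u)\ \text{ is lower semicontinuous.} \tag{7}$$

*A good candidate exists.* For integers $L\ge1$, let
$$\mathcal N_L=\{\nu\in\mathcal N:\ P_\nu(|T_k-\theta(\nu)|>Lk^{-a})\le1/64\text{ for all }k\}.$$
These sets are closed by (7), and they cover $\mathcal N$ by hypothesis. By Baire's theorem, some $\mathcal N_L$ has nonempty interior. Hence there are $l$ and $h$ such that $\mathcal N_L$ contains every member of $\mathcal N$ within distance $1/h$ of $\nu_0=\mu_{v_l}$.

In particular, for *every* $\nu\in\mathcal N$, the set $\mathcal N_L$ contains $\nu_1=(1-1/h)\nu_0+\nu/h$. Also
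$$h\theta(\nu_1)-(h-1)\theta(\nu_0)=\theta(\nu). \tag{8}$$

The waiting time for $k$ background acceptances has mean at most $lk$, so it exceeds $Bk$ with probability at most $1/64$. Given that it does not, the background sample is i.i.d. from $P_{\nu_0}$ and the mixed sample is i.i.d. from $P_{\nu_1}$. Take $c=(l,h,M)$ with $M=2hL$. A union bound gives
$$\Pr(|S_k^c-\theta(\nu)|>Mk^{-a})\le3/64<1/16\quad\text{for all }k\text{ and all }\nu\in\mathcal N. \tag{9}$$
Let $j^*$ be the index of this candidate, which is adequate.

*It passes the audit.* Let $t\ge\max(9,j^*)$. Some batch fails to yield a target with probability at most $t^5e^{-t}$. Condition on no such failure. The copies in Step 2 are then independent and have their intended laws.

By (9) and Hoeffding's inequality, the following holds outside an event of probability $t^2e^{-t/128}$: for all $r,k\le t$, at most $t/8$ copies for $c_{j^*}$ are farther than $Mk^{-a}$ from $\theta(\mu_{v_r})$. In that case $|\bar\theta_{j^*r}-\theta(\mu_{v_r})|\le Mt^{-a}\le Mk^{-a}$, so $c_{j^*}$ passes.

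*Earlier inadequate candidates fail.* Let $c_j=(l,h,M)$ be inadequate, with $j<j^*$. By (7) and density, (1) fails for some fixed $k$ and some fixed $\nu=\mu_{v_r}$.

As $t\to\infty$, the probability of too few background acceptances in $S_t^{c_j}$ tends to zero. The black box is consistent at the two fixed designs in (8), so $S_t^{c_j}\to\theta(\nu)$ in probability. For all large $t$, each copy of $S_t^{c_j}$ is therefore within $Mk^{-a}$ of $\theta(\nu)$ with probability at least $3/4$. Hence $|\bar\theta_{jr}-\theta(\nu)|\le Mk^{-a}$, except with probability $e^{-t/8}$.

On the other hand, more than $t/8$ copies of $S_k^{c_j}$ are farther than $3Mk^{-a}$ from $\theta(\nu)$, except with probability $e^{-t/32}$. Outside these two events, $c_j$ fails.

A union bound over the finitely many $j<j^*$ proves the lemma for large $n$. Enlarging $C_P$ covers the remaining $n$. □

We record a Chernoff bound. Suppose $U_1,U_2,\dots$ are independent, with $\log Ee^{\lambda U_i}\le\gamma_1\lambda+\gamma_2\lambda^q$ for all $\lambda\ge0$. For finitely many weights $\sigma_i\ge0$, the choice $\lambda=x^{1/q}/\|\sigma\|_q$ gives
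$$\Pr\Big(\sum_i\sigma_iU_i>\gamma_1\|\sigma\|_1+(\gamma_2+1)x^a\|\sigma\|_q\Big)\le e^{-x}. \tag{10}$$
A centered variable with $|U_i|\le1$ satisfies the condition with $(\gamma_1,\gamma_2)=(0,1)$, because $\min(\lambda,\lambda^2/2)\le\lambda^q$.

**proof of Theorem 2.2:** Consider one rotation of the folds. Condition on an audit outcome satisfying the conclusion of Lemma 2.1. Then $K=6M(2B)^{1/2}\le C_P$.

*The error of Step 3.* Suppose the $N$ targets are i.i.d. from $P_\nu$ with $\nu\in\mathcal N$. By (1) and Hoeffding's inequality, $\Pr(\theta(\nu)\notin I_b)\le e^{-b/8}$. Every $I_b$, including those with $b>N/B$, has length at most $K(b/N)^a$.

Let $\xi$ be the least $b$ such that $\theta(\nu)\in I_{b'}$ for all $b'\ge b$. The index selected in Step 3 is at most $\xi$, so the returned value $\hat\theta$ lies in $I_\xi$. Hence
$$|\hat\theta-\theta(\nu)|\le K(\xi/N)^a,\qquad \Pr(\xi>b)\le\sum_{b'\ge b}e^{-b'/8}\le9e^{-b/8}. \tag{11}$$

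In particular, $Ee^{\xi/16}\le C$. Young's inequality gives $\lambda\xi^a\le\xi/16+C\lambda^q$. Using this for $\lambda\ge1$, and convexity of the log moment generating function for $\lambda\le1$, we obtain
$$\log Ee^{\lambda\xi^a}\le C\lambda+C\lambda^q\qquad(\lambda\ge0). \tag{12}$$

*The error of Step 4.* Fix $w$. For $i$ in the target fold with $w(Z_i)\ne0$, let $s_i$ be its layer and $R_i$ its retention indicator. Let $n_s$ be the number of these indices in layer $s$, and put $\sigma_s=|s|n_s^{1-a}$.

Let $\nu_s$ be the design with density proportional to $|w|I_{\Lambda_s}$. Under (R′) only the layer $s=1$ occurs, and $\nu_1=\mu_w\in\mathcal N$. The error on this fold is
$$\sum_ssN_s(\hat\theta_s-\theta(\nu_s))+\sum_i\big[s_iR_i\theta(\nu_{s_i})-w(Z_i)Y_i\big]. \tag{13}$$

Given all layer labels and retention indicators, the retained observations in layer $s$ are i.i.d. from $P_{\nu_s}$, and different layers use independent data. By (11), the first sum in (13) is at most $K\sum_s\sigma_s\xi_s^a$ in absolute value, with conditionally independent $\xi_s$. By (10) and (12), this is at most $CK(\|\sigma\|_1+x^a\|\sigma\|_q)$, except with probability $e^{-x}$.

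Given the layer labels alone, the terms of the second sum are independent and bounded by $|s_i|$. They are centered, because
$$E[s_iR_i\mid s_i=s]=E[w(Z)\mid Z\in\Lambda_s],\qquad \theta(\nu_s)=\frac{E[w(Z)Y\mid Z\in\Lambda_s]}{E[w(Z)\mid Z\in\Lambda_s]} .$$
Since $\sum_i|s_i|^q=\|\sigma\|_q^q$, (10) bounds the absolute value of this sum by $2x^a\|\sigma\|_q$, except with probability $2e^{-x}$.

We have $|s_i|\le2|w(Z_i)|$, so $\|\sigma\|_q\le2|w|_q$. Moreover,
$$\sigma_s\le4\int_{|s|/4}^{|s|/2}\#\{i:|w(Z_i)|>u\}^{1-a}\,du .$$
Summing over the layers of both signs gives $\|\sigma\|_1\le8|w|_*$.

*Conclusion.* Add the three rotations. The at most two observations outside the folds contribute at most $2|w|_q$. Let $\mathcal E$ be the event that all three audits succeed. For $x\ge1$,
$$\Pr\big(\mathcal E,\ |\hat\Sigma(w)-\Sigma(w)|>C_P(|w|_*+x^a|w|_q)\big)\le9e^{-x}.$$
Applying (10) given the covariates also shows that $|\sum_iw(Z_i)(Y_i-m(Z_i))|\le2x^a|w|_q$, except with probability $2e^{-x}$.

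Replace $x$ by $x+\ell(w)\le2x\ell(w)$ and sum over $\mathcal W$. Outside an event of probability $11e^{-x}+\Pr(\mathcal E^c)$, we obtain
$$\Gamma(Y_1,\dots,Y_n)\le C_Px^a,\qquad \Big|\sum_iw(Z_i)(Y_i-m(Z_i))\Big|\le Cx^a\rho(w)\ \text{ for all }w\in\mathcal W.$$
The true response vector is feasible in Step 5, so $\Gamma(\hat Y)\le\Gamma(Y)$. The triangle inequality now gives the tail bound.

Finally, Hölder's inequality gives $\sum_i|w(Z_i)|\le n^a|w|_q$, so $\Xi_n\le n^a$ always. Integrating the tail bound up to $n^a$ gives $E\,\Xi_n^2\le C_P$. □

**proof of (3):** Put $A=|w|_q$, which we may assume is positive, and $N(u)=\#\{i:|w(Z_i)|>u\}$. Then $N(u)=0$ for $u\ge A$, and $\int_0^{A/n}N^{1/q}du\le A$. By Hölder's inequality,
$$\int_{A/n}^AN^{1/q}\,du\le\Big(\int_0^\infty u^{q-1}N\,du\Big)^{1/q}\Big(\int_{A/n}^A\frac{du}u\Big)^a\le A(\log n)^a .$$
Thus $\rho(w)\le3(\ell(w)+\log n)^aA$. Since $q\le2$, we have $A\le n^{1-a}\|w\|_n$. □

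**proof of Corollary 2.3:** Under (i), condition (R) holds at each $P\in\mathcal M$. The procedure does not depend on $P$, so Theorem 2.2 gives (ii).

Under (ii), use the dictionary $\{1\}$ with length one. By (2), the mean of the $\hat Y_i$ is within $2\Xi_nn^{-a}$ of the mean of the $Y_i$, which gives (i). □

**proof of Theorem 4.1:** For $n\ge2$, put $r_n'=r_n+r_{\lfloor n/2\rfloor}+r_{\lceil n/2\rceil}+n^{-1/2}$. Choose increasing integers $n_j$ with $r'_{n_j}\le8^{-j}$. Divide $[0,1]$ into $d_j=n_j^2$ equal intervals, called the cells of level $j$.

The parameters of level $j$ are a label $e_j\in\{1,2,3\}$ and two functions $u_j,\tau_j:[0,1]\to\{-1,1\}$ that are constant on these cells. Define $\kappa(v,e)=1$ if $v=e$, and $\kappa(v,e)=-1/2$ otherwise.

We observe $(W,\Delta,\Delta Y)$ with $W=(Z,J,S,V)$. The variables $Z$, $J$ and $S$ are independent. The law of $Z$ is arbitrary, $P(J=j)=2^{-j}$, and $S$ is a uniform sign. Given $Z=z$, $J=j$ and $S$, let
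$$P(V=v\mid Z,J,S)=\frac{1+u_j(z)\kappa(v,e_j)}3,\qquad v\in\{1,2,3\}.$$
Given $W$, let $\Delta$ and $Y$ be independent Bernoulli variables with means
$$\pi=\frac12+\frac{S\tau_j(z)}4,\qquad Q=\frac12-\frac{u_j(z)S\tau_j(z)}{8\pi}.$$
The two values of $Q$ are $1/2-u_j(z)/6$ and $1/2+u_j(z)/2$. Averaging them gives
$$m(z)=\frac12+\frac16\sum_j2^{-j}u_j(z).$$

*Part (i).* Let $\theta_j=E[YI(J=j)]$ and $\bar A_j=n^{-1}\sum_iA_{\rm DR}(O_i)I(J_i=j)$. Write $\|\cdot\|_2$ for the root mean square under $P$. Since $|A_{\rm DR}|\le5$, we have $\|\bar A_j-\theta_j\|_2\le5(2^{-j}/n)^{1/2}$.

Two of the three probabilities $p_{jv}=P(J=j,V=v)$ equal $2^{-j}(1/3-Eu_j(Z)/6)$. Therefore
$$\theta_j=\tfrac56\,2^{-j}-\operatorname{median}_v\,p_{jv}.$$
Substitute empirical frequencies to obtain $\tilde\theta_j$. The median is 1-Lipschitz in the maximum norm, so $\|\tilde\theta_j-\theta_j\|_2\le(2^{-j}/n)^{1/2}$. Hence
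$$\|\tilde\theta_j-\bar A_j\|_2\le6(2^{-j}/n)^{1/2}.$$

For a second estimator, divide $\{J=j\}$ into $2d_j$ strata $x$ according to $S$ and the cell of $Z$. On each stratum, $\pi$ and $Q$ are constants $\pi_x$ and $Q_x$. Let $N_x$ count its observations and $N_x'$ its complete observations. Let $\hat Q_x$ be the mean of its observed responses, or zero if there are none. Then $\hat\theta_j=n^{-1}\sum_xN_x\hat Q_x$ satisfies
$$n(\hat\theta_j-\bar A_j)=\sum_x(N_x-N_x'/\pi_x)(\hat Q_x-Q_x).$$

Given the counts, $(\hat Q_x-Q_x)^2$ has expectation at most $1/(1+N_x')$. Given $N_x=N$, the binomial variable $N_x'$ satisfies
$$E(N_x'-N\pi_x)^4\le N^2,\qquad E(1+N_x')^{-2}\le\frac{2}{(N+1)^2\pi_x^2}.$$
By Cauchy–Schwarz, each summand has second moment at most $\sqrt2\,\pi_x^{-3}<100$. Thus $\|\hat\theta_j-\bar A_j\|_2\le20d_j/n$.

Choose $j_n\to\infty$ with $\sum_{j\le j_n}d_j\le n^{1/4}$, and put $T_n=\sum_{j\le j_n}\hat\theta_j+\sum_{j>j_n}\tilde\theta_j$. Uniformly over the model,
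$$\sqrt n\,\Big\|T_n-\sum_j\bar A_j\Big\|_2\le20n^{-1/4}+6\sum_{j>j_n}2^{-j/2}\to0 .$$

*Part (ii).* We prove the assertion for the larger sequence $r_n'$. Let $Z$ be uniform. Draw all labels, all cell values, and further signs $\omega_1,\omega_2,\dots$ independently and uniformly. Put $w=\sum_j\omega_j2^{-j}u_j$. The error in (ii) is
$$D=\sum_j\omega_j2^{-j}D_j,\qquad D_j=\frac1n\sum_iu_j(Z_i)(\hat Y_i-m(Z_i)).$$

Fix $j$ and take $n=n_j$. With probability at least $1/2$, the $Z_i$ lie in distinct cells of level $j$. On this event, condition on the data, the rule's randomization, and the parameters of all other levels.

Observations with $J_i\ne j$ have likelihoods that do not involve level $j$. For $J_i=j$, average over the independent sign $\tau_j(Z_i)$. The outcomes $(\Delta,\Delta Y)=(0,0),(1,0),(1,1)$ then have probabilities $1/2,1/4,1/4$, whatever the value of $u_j(Z_i)$. So the posterior of $e_j$ and the signs $u_j(Z_i)$ is proportional to
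$$\prod_{i:J_i=j}\big(1+u_j(Z_i)\kappa(V_i,e_j)\big).$$
Under this posterior, $e_j$ is uniform. Given $e_j$, the signs are independent, with means $I(J_i=j)\kappa(V_i,e_j)\in\{0,1,-1/2\}$.

Write $D_j=G-2^{-j}/6$, where
$$G=\frac1n\sum_iu_j(Z_i)y_i,\qquad y_i=\hat Y_i-\frac12-\frac16\sum_{j'\ne j}2^{-j'}u_{j'}(Z_i).$$
The $y_i$ are fixed by the conditioning. Since $\sum_e\kappa(v,e)=0$, the conditional mean of $G$ is nonpositive for at least one of the three values of $e_j$.

Given that value, let $G_0$ be $G$ minus its mean, and let $\varsigma^2=EG_0^2$. Each centered sign has fourth moment at most three times its squared variance, so $EG_0^4\le3\varsigma^4$. By Hölder's inequality,
$$\varsigma/\sqrt3\le E|G_0|=2E\max(-G_0,0)\le2\varsigma\Pr(G_0\le0)^{1/2}.$$
Thus $\Pr(G_0\le0)\ge1/12$, which is also true when $\varsigma=0$.

Removing the conditioning gives $\Pr(|D_j|\ge2^{-j}/6)\ge1/72$. At least one of the two values of $\omega_j$ makes $|D|\ge2^{-j}|D_j|$. Hence $\Pr(|D|\ge4^{-j}/6)\ge1/144$ at sample size $n_j$, on average over the prior.

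By the reverse Fatou lemma, there is a fixed choice of the parameters and of $\omega$ for which these probabilities have limit superior at least $1/144$. Since $4^{-j}/r'_{n_j}\to\infty$, the error is not $O_P(r_n')$.

*Part (iii).* Suppose such an estimator existed. Fit it on each half of the sample and use it to impute the other half.

Given a fitted mapping $\hat A$, the terms $w(Z_i)(\hat A(O_i)-m(Z_i))$ on the other half are i.i.d. Their mean is at most $\inf_{A\in\mathcal A_P}\|\hat A-A\|_{L^2(P)}$ in absolute value, and their variance is $O_P(1)$. The error in (ii) would then be $O_P(r_n')$ for every $P$ and $w$, a contradiction. □

The next two proofs use an elementary bound. If $0\le\psi\le1$, then $Ee^{-\psi(Z)}\le1-(1-e^{-1})E\psi(Z)\le e^{-E\psi(Z)/2}$. For a class $\Psi$ of at most $e^H$ such functions, Jensen's inequality therefore gives
$$E\max_{\psi\in\Psi}\Big\{\int\psi\,d\mu-\frac2n\sum_i\psi(Z_i)\Big\}\le\frac{2H}n. \tag{14}$$
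We may assume $H\le n$, since both lemmas are otherwise trivial. Write $\langle\cdot,\cdot\rangle_n$ for the empirical inner product.

**proof of Lemma 5.1:** The condition on the lengths implies $|\mathcal G|\le e^H$. Let $g^*$ minimize $\|g-m\|$ over $\mathcal G$, and let $\hat g\in\mathcal G$ be within $\delta$ of $m_n$.

Squared loss is 2-Lipschitz on $[0,1]$, so $\|\hat g-\hat Y\|_n^2\le\|g^*-\hat Y\|_n^2+2\delta$. Put $\varepsilon=3((H+\log n)/n)^a$. By (2) and (3),
$$\begin{aligned}\|\hat g-m\|_n^2&\le\|g^*-m\|_n^2+2\langle\hat g-g^*,\hat Y-m\rangle_n+2\delta\\&\le\|g^*-m\|_n^2+2\Xi_n\varepsilon\big(\|\hat g-m\|_n+\|g^*-m\|_n\big)+2\delta .\end{aligned}$$
Using $2xy\le2x^2+y^2/2$ twice, we obtain
$$\|\hat g-m\|_n^2\le3\|g^*-m\|_n^2+8\,\Xi_n^2\varepsilon^2+4\delta .$$
Apply (14) to the functions $(g-m)^2$. This gives
$$E\|\hat g-m\|^2\le6\|g^*-m\|^2+16\varepsilon^2E\,\Xi_n^2+8\delta+2H/n .$$
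Finally, $\|m_n-m\|^2\le\|\hat g-m\|^2+2\delta$ and $\|g^*-m\|^2\le\inf_f\|f-m\|^2+2\delta$. Theorem 2.2 completes the proof. □

**proof of Lemma 5.2:** Each dictionary element $v$ takes values in $(1/2,1]$ and has $\rho(v)\le2H^an^{1-a}$. Every $w\in\mathcal S$ has the form $5v-4$, so (2) gives
$$|\langle w,\hat Y-m\rangle_n|\le\eta:=18\,\Xi_n(H/n)^a .$$

Let $g^*$ be the best $L^1(\mu)$ approximation to $m$ in $\mathcal G$, and write $\|\cdot\|_{n,1}$ for the empirical $L^1$ norm. Because $\operatorname{sgn}(m_n-g^*)\in\mathcal S$, the definition of $m_n$ gives
$$\|m_n-g^*\|_{n,1}\le2\max_{w\in\mathcal S}|\langle w,g^*-\hat Y\rangle_n|\le2\|g^*-m\|_{n,1}+2\eta .$$
Hence $\|m_n-m\|_{n,1}\le3\|g^*-m\|_{n,1}+2\eta$. Now apply (14) to the functions $|g-m|$, and use Theorem 2.2. □

**proof of Lemma 5.3:** Put $\lambda_j=p_j^{1/\beta}$. For all large $j$, the slab $\{1/(j+1)<z_1<1/j\}$ contains $K_j\asymp j^{-2}\lambda_j^{-d}$ disjoint cubes of side $\lambda_j$. Let $\phi\ne0$ be smooth, with compact support in the open unit cube and $|\phi|\le1/2$. Let $\phi_{jl}$ be its rescaling to the $l$th cube of the $j$th slab.

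For signs $\omega_{jl}$, let $Y$ be binary with
$$Q(z,j)=\tfrac12+\sum_l\omega_{jl}\phi_{jl}(z),$$
taking $Q=1/2$ for the finitely many small $j$. Then $m=1/2+\sum_{j,l}\lambda_j^\beta\omega_{jl}\phi_{jl}$. The supports are disjoint, so $m$ has the required smoothness once $\phi$ is multiplied by a small constant.

Draw the signs independently and uniformly, and put
$$n_j=\lceil(\lambda_j^dp_j\pi_j)^{-1}\rceil\asymp\lambda_j^{-(d+\beta/a)} .$$
At sample size $n_j$, with $j$ large, there is probability at least $1/4$ that no complete observation has $J=j$ and $Z$ in a given cube. On this event the likelihood does not involve the sign attached to that cube.

Guess $\omega_{jl}$ by the sign of $\int(m_{n_j}-1/2)\phi_{jl}$, breaking ties arbitrarily. The guess is wrong with probability at least $1/8$. By Cauchy–Schwarz, a wrong guess forces an integrated squared error of at least $\lambda_j^{2\beta+d}\int\phi^2$ on the cube.

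Let $\Pi_j(\omega)\in[0,1]$ be the expected fraction of wrong guesses in slab $j$. Its prior mean is at least $1/8$. By the reverse Fatou lemma, some fixed $\omega$ has $\limsup_j\Pi_j(\omega)\ge1/8$. For this $\omega$,
$$E\|m_{n_j}-m\|^2\ge\Pi_j(\omega)K_j\lambda_j^{2\beta+d}\int\phi^2\asymp\Pi_j(\omega)\,(\log n_j)^{-2}\,n_j^{-2a\beta/(\beta+ad)}.\qquad\square$$

## References

Andersen, P.K., Klein, J.P., and Rosthøj, S. (2003). Generalised linear models for correlated pseudo-observations, with applications to multi-state models. *Biometrika*. 90:15-27.

Beaumont, J.-F. (2005). Calibrated imputation in surveys under a quasi-model-assisted approach. *Journal of the Royal Statistical Society B*. 67:445-458.

Bickel, P.J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Annals of Statistics*. 31:1033-1053.

Blum, M., Luby, M., and Rubinfeld, R. (1993). Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*. 47:549-595.

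Curth, A., Alaa, A.M., and van der Schaar, M. (2020). Estimating structural target functions using machine learning and influence functions. arXiv:2008.06461.

Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R.I. (2016). Sub-Gaussian mean estimators. *Annals of Statistics*. 44:2695-2725.

Foster, D.J. and Syrgkanis, V. (2023). Orthogonal statistical learning. *Annals of Statistics*. 51:879-908.

Gold, E.M. (1967). Language identification in the limit. *Information and Control*. 10:447-474.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer-Verlag, New York.

Hébert-Johnson, Ú., Kim, M.P., Reingold, O., and Rothblum, G.N. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *Proceedings of the 35th International Conference on Machine Learning*.

Kennedy, E.H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electronic Journal of Statistics*. 17:3008-3049.

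Kennedy, E.H., Balakrishnan, S., Robins, J.M., and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*. 52:793-816.

Klaassen, C.A.J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. *Annals of Statistics*. 15:1548-1562.

Lewbel, A. and Schennach, S.M. (2007). A simple ordered data estimator for inverse density weighted expectations. *Journal of Econometrics*. 136:189-211.

Liu, L., Mukherjee, R., Newey, W.K., and Robins, J.M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577, revised version.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Overgaard, M., Parner, E.T., and Pedersen, J. (2017). Asymptotic theory of generalized estimating equations based on jack-knife pseudo-observations. *Annals of Statistics*. 45:1988-2015.

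Putter, H. and van Zwet, W.R. (1996). Resampling: consistency of substitution estimators. *Annals of Statistics*. 24:2297-2318.

Robins, J.M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*. 16:285-319.

Rubin, D. and van der Laan, M.J. (2005). A general imputation methodology for nonparametric regression with censored data. U.C. Berkeley Division of Biostatistics Working Paper Series. Working Paper 194.

Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*. 10:1040-1053.

Yang, Y., Kuchibhotla, A.K., and Tchetgen Tchetgen, E. (2023). Forster-Warmuth counterfactual regression: a unified learning approach. arXiv:2307.16798.

Yatracos, Y.G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*. 13:768-774.
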